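# The computational complexity of sign-test confidence bands for convex median curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent observations whose median curve is convex. Dümbgen (2007) obtained a confidence set for this curve by inverting a multiscale sign-test, and computed in polynomial time a band containing the envelope of that set. We show that the envelope itself is NP-hard to compute, even for equidistant design points and even if only its width at one point is wanted, up to a factor less than $n^{1/2}$. If the critical value may be raised by a fixed constant, then a band between the two corresponding envelopes can be found in $\exp((\log n)^{4/3+o(1)})$ steps. The exponent $4/3$ is optimal in the worst case, unless 3-SAT with $m$ variables can be solved in time $\exp(O(m^{1-\delta}))$ for some $\delta>0$. Under the same proviso, raising the critical value by the order $(\log n)^\zeta$ permits polynomial running time for $\zeta=1/2$ and for no smaller $\zeta$.

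## 1. Introduction

Let $x_1\le\dots\le x_n$ be fixed numbers, and let $Y_1,\dots,Y_n$ be independent random variables such that $f(x_i)$ is a median of $Y_i$, where $f$ is an unknown convex function. The convex functions whose residual signs pass the multiscale test of Dümbgen [4] form a confidence set for $f$. We call their pointwise infimum and supremum the *exact band*. Section 3 of [4] notes the difficulty of computing this band and replaces it with a wider one, which requires $O(n^4)$ steps. We determine how close an efficient algorithm can get to the exact band.

Earlier work provides algorithms for related bands. Dümbgen and Johns [5] and Dümbgen and Lüthi [6] obtain bands for isotonic quantile curves in $O(n^2)$ steps. If the test uses sums of the residuals themselves, the envelope is given by linear programs; see Davies, Kovac and Meise [3]. For the exact band of [4] we know of no earlier hardness result, and of no subexponential algorithm approximating it for all data. All running times below refer to the worst case. They do not exclude algorithms which are fast on typical samples.

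Our proofs use several known ideas. Separating triples by means of progression-free sets [1] goes back to Ruzsa and Szemerédi [12], and such sets appear in lower bounds for approximation schemes in [2]. We arrange Boolean variables along the line as in a Toeplitz sequence [7], and we handle the unknown critical value with an argument of Selman [13]. Sparse families of windows are common in multiscale testing; see [11]. Kisfaludi-Bak [9] proved tight quasi-polynomial bounds for graph problems in the hyperbolic plane, whose geometry resembles that of location and scale here.

The results are stated in Section 2. In Section 3 we construct hard data sets and prove the lower bounds. Section 4 contains the matching algorithm.

## 2. The exact band and its complexity

Let $w_{d,j}(t):=(d-|t-j|)^+$. We call $w_{d,j}$ a *window* if $d$ and $j$ are integers with $1\le d\le(n+1)/2$ and $1\le j\le n$. For a vector $\sigma$ we write $\langle w,\sigma\rangle:=\sum_i w(i)\sigma_i$. The same bracket denotes the integral of $w$ against a measure or a density. With $\Gamma(u):=(2\log(e/u))^{1/2}$ put

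$$\varphi_\kappa(d):=\Big(\frac{2d^3+d}{3}\Big)^{1/2}\Big(\Gamma\Big(\frac{2d-1}{n}\Big)+\kappa\Big).$$

The statistic $T_o$ of [4] is characterized by

$$T_o(\sigma)\le\kappa\iff\langle w_{d,j},\sigma\rangle\le\varphi_\kappa(d)\ \text{ for all windows.}$$

Let $\operatorname{sign}(y)$ be $1$ for $y>0$ and $-1$ otherwise. Let $C_\kappa$ consist of all convex $g:\mathbb R\to[-\infty,\infty]$ such that

$$T_o(\operatorname{sign}(\mathbf Y-g(\mathbf x)))\le\kappa\quad\text{and}\quad T_o(\operatorname{sign}(g(\mathbf x)-\mathbf Y))\le\kappa .$$

The exact band is $(L_\kappa,U_\kappa):=(\inf C_\kappa,\sup C_\kappa)$, where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

The critical value $\kappa(n,\alpha)$ for confidence level $1-\alpha$ is a quantile of a statistic which converges weakly to a distribution on $[0,\infty)$; see [4, Section 2]. Hence we restrict attention to $\kappa\in[-1,\bar\kappa]$ with a fixed $\bar\kappa$, on which all implied constants may depend. Writing

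$$\Lambda:=(\log n)^{1/2},$$

the ratio $\varphi_\kappa(d)/d^{3/2}$ is then decreasing in $d$, bounded away from zero, and $O(\Lambda)$.

**Theorem 1.** *Let $\alpha\in(0,1)$ be fixed and $\kappa=\kappa(n,\alpha)$. Each of the following tasks is NP-hard under polynomial-time Turing reductions, even if $x_i=i$ and the numbers $2Y_i$ are integers of size $O(n^4)$:*

*(a) to decide whether $C_\kappa$ is empty;*

*(b) to distinguish between $U_\kappa-L_\kappa\le n^{1/3}$ and $U_\kappa-L_\kappa\ge n^{5/6}$ at a given design point;*

*(c) to compute $L_\kappa$, or to compute $U_\kappa$, at a given design point with error at most $n^{1/3}$.*

A statistician will hardly insist on the precise critical value. We say that a band $(L,U)$ has *slack $\gamma$* at $\kappa$ if, at all design points,

$$L_{\kappa+\gamma}\le L\le L_\kappa\quad\text{and}\quad U_\kappa\le U\le U_{\kappa+\gamma}.$$

Such a band inherits the coverage of the exact one at the design points. For instance, any band between the exact 50% band and the exact 99.9% band has bounded slack.

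**Theorem 2.** *Let $0\le\zeta<1/2$, $\beta\ge1$ and $\kappa_n\in[-1,\bar\kappa]$. Suppose that for all data as in Theorem 1, a band with slack $O((\log n)^\zeta)$ at $\kappa_n$ can be computed in time $\exp(O((\log n)^\beta))$. Then 3-SAT with $m$ variables can be solved in time $\exp(O(m^{\beta'}))$ for every*

$$\beta'>\frac{3\beta}{4-2\zeta}.$$

**Theorem 3.** *For arbitrary data, $\kappa\in[-1,\bar\kappa]$ and $\eta\in(0,1]$, a band with slack $\eta\Lambda$ at $\kappa$ can be computed with*

$$n^{O(\eta^{-2/3}\log^4(e/\eta))}$$

*arithmetic operations and comparisons.*

Assume that for no $\delta>0$ is 3-SAT solvable in time $\exp(O(m^{1-\delta}))$. This is a weak form of the exponential time hypothesis; see [8, 10] for recent work with such assumptions. We do not need the original, stronger hypothesis. Theorems 2 and 3 then identify $(4-2\zeta)/3$ as the infimum of the achievable exponents $\beta$ for slack $(\log n)^\zeta$, $0\le\zeta<1/2$. In particular, the exponent is $4/3$ for constant slack, whereas slack $\eta(\log n)^{1/2}$ is achievable in polynomial time for each fixed $\eta>0$.

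## 3. Construction of hard data sets

Let $K$ be a large integer. By Behrend [1], one can construct in time polynomial in $K$ a set $A\subset\{1,\dots,K\}$ of size $K^{1-o(1)}$ such that $a_1+a_3=2a_2$ with $a_1,a_2,a_3\in A$ implies $a_1=a_2=a_3$. We may assume that $\#A=4(k+1)$ for an integer $k$. For $m\ge1$ we set

$$R:=\lceil m/k\rceil,\quad q:=K^6,\quad\rho:=768K^7,\quad P:=32m^4\rho^{R+1},$$

$$n:=2P^{28},\qquad\ell_r:=2P^{24}\rho^r,\qquad\gamma:=K^{-3/2}\Lambda/\log K .$$

In this section $o(1)$ refers to $K\to\infty$, uniformly in all other quantities. A *formula* is a conjunction of clauses, each a disjunction of four literals, repetitions being allowed.

**Proposition 1.** *Let $K$ be sufficiently large. Given a formula with $m$ variables and a rational $\kappa\in[-1,\bar\kappa]$, one can compute data as in Theorem 1, an index $i_0$ and a number $z_0$ with the following properties. The running time is polynomial in $n$ and the input length.*

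*(a) For each satisfying assignment there is a $g\in C_\kappa$ such that $g(i_0)=z_0$ if the first variable is true, and $g(i_0)\le z_0-n^{5/6}$ if it is false.*

*(b) For each $g\in C_{\kappa+\gamma}$ there is a satisfying assignment such that $|g(i_0)-z_0|\le n^{1/3}/2$ if its first variable is true, and $g(i_0)\le z_0-n^{1/2}$ if it is false.*

We first use convexity to create binary switches. Then we show that one scale of the test can compare $k$ pairs of switches at once. Using $R$ scales, we keep copies of $m$ variables consistent, and one further scale checks the clauses.

Write $\varphi=\varphi_\kappa$ and $\theta(d):=\varphi(d)/d^{3/2}$. For $d\le P^3\ell_0=n/P$ we have $\theta(d)\asymp\Lambda$. On $[\ell_0,P^3\ell_0]$, differentiation shows that $d\theta'/\theta$ and $d^2\theta''/\theta$ are $O(1/\log n)$. Thus on that interval

$$\varphi\text{ is convex}\quad\text{and}\quad d\varphi'(d)/\varphi(d)=3/2+o(1).\tag{1}$$

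We also need an elementary bound. If $\chi$ is a probability density with $\chi\le1/L$, then moving its mass towards $t$ gives

$$\langle w_{d,t},\chi\rangle\le\begin{cases}d^2/L&\text{if }d\le L/2,\\ d-L/4&\text{if }d\ge L/2.\end{cases}\tag{2}$$

The right side divided by $d^{3/2}$ increases up to $d=3L/4$, where it attains its maximum $4(27L)^{-1/2}$.

### 3.1. Binary switches

We split $\{1,\dots,n\}$ into $P^4$ *sites* of $\ell_0$ consecutive indices. Suppose that among the first $P$ sites some neighbours have been declared *linked*, and that numbers $b_\nu,p_\nu$, $1\le\nu\le P$, are given with

$$|b_\nu|+|p_\nu|=O(K^{-3}\Lambda\ell_0^{1/2}).\tag{3}$$

A vector of *spins* $s\in\{-1,1\}^P$ is *admissible* if linked sites have equal spins. Let $\mu^s$ be the signed measure with mass $b_\nu+p_\nu s_\nu$ at the point $\nu\ell_0$, and put

$$V(s):=\max\big\{|\langle w_{d,j},\mu^s\rangle|/\varphi(d):\ \text{windows with }\ell_0\le d\le P^3\ell_0\big\}.$$

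**Lemma 1.** *One can construct data as in Theorem 1, indices $i_\nu$ and numbers $z_\nu$ with the following properties.*

*(a) If $s$ is admissible and $V(s)\le1-K^{-2}$, there is a $g\in C_\kappa$ with $g(i_\nu)=z_\nu$ for $s_\nu=1$ and $g(i_\nu)\le z_\nu-P^{24}/3$ for $s_\nu=-1$.*

*(b) If $g\in C_{\kappa+\gamma}$, there is an admissible $s$ with $V(s)\le1+o(K^{-3/2})$ such that $|g(i_\nu)-z_\nu|\le P^9$ for $s_\nu=1$ and $g(i_\nu)\le z_\nu-P^{15}$ for $s_\nu=-1$.*

*Proof, step I: the data.* Let $B:=P^{24}$, $D:=P^{16}$ and $G:=2\lceil\log^2n\rceil$. Each site consists of two *segments* of $B$ indices, regarded as intervals with half-integer endpoints. A common endpoint of two segments is a *joint*. It is *locked* if it is the middle of a site or separates linked sites.

Let $f_0$ be the continuous piecewise linear function which vanishes on the first segment, and whose slope increases by $1$ at each locked joint and by $2$ at each other joint. Then $0\le f_0\le n^2$ on $[1,n]$. Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearer end of its segment.

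Each index gets one of five types, the same for $2i-1$ and $2i$. We say that $N$ indices are *spread* over an interval $J$ if every subinterval $J'$ contains $N|J'|/|J|+O(1)$ of them.

- **Gates.** The first $G$ and the last $G$ indices of a segment form its two gates. Here $Y_i:=f_0(i)+(-1)^iG$.
- **Lock points.** On each side of a locked joint, $N_0=3\theta(D)D^{1/2}+O(1)$ indices are spread over the distances $[D,9D]$, symmetrically. Here $Y_i:=f_0(i)+1-\operatorname{dist}(i)$.
- **Variable loads.** In site $\nu\le P$, $|p_\nu|+O(1)$ indices are spread over the second quarter of the first segment if $p_\nu\ge0$, and of the second segment otherwise. Here $Y_i:=f_0(i)-P^{12}$.
- **Fixed loads.** In site $\nu\le P$, $|b_\nu|+O(1)$ indices are spread over the third quarter of the first segment. Here $Y_i:=f_0(i)+\operatorname{sign}(b_\nu)n^4$.
- **Neutral points.** For all other indices, $Y_i:=f_0(i)+(-1)^in^4$.

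Let $i_\nu$ be a middle index of the second segment of site $\nu$, and let $z_\nu:=f_0(i_\nu)$.

Extend an admissible $s$ by ones to all sites. If $s_\nu=1$, call the first segment of site $\nu$ *low* and the second *high*. If $s_\nu=-1$, reverse these roles. Let $g_s:=f_0-\operatorname{dist}$ on low segments and $g_s:=f_0$ on high ones. Every locked joint borders on exactly one low segment, so $g_s$ is convex.

No residual of $g_s$ vanishes. The vector $\sigma^s:=\operatorname{sign}(\mathbf Y-g_s(\mathbf x))$ equals $(-1)^i$ at gate and neutral points. At lock points and variable loads it equals $1$ on low segments and $-1$ on high ones. Hence its sum over the loads of site $\nu\le P$ is $b_\nu+p_\nu s_\nu+O(1)$.

*Step II: part (a).* Let $\sigma$ be any sign vector which agrees with $\sigma^s$ outside the gate and lock points, and let $w=w_{d,j}$ with $d\ge\ell_0$. Neutral pairs contribute $O(d)$ to $\langle w,\sigma\rangle$. Since $d/B=O(P^4)$, gate and lock points contribute

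$$O\big(d\,(d/B)\,\Lambda D^{1/2}\big)=O(P^{-2}\Lambda d^{3/2}).$$

Replacing the loads with $\mu^s$ causes an error $O(d\max_\nu(|b_\nu|+|p_\nu|)+d^2/B)$. Thus

$$\langle w,\sigma\rangle=\langle w,\mu^s\rangle+O(K^{-3}\Lambda d^{3/2}).\tag{4}$$

Under the assumption of (a), this gives $|\langle w,\sigma^s\rangle|\le\varphi(d)$ for $\ell_0\le d\le P^3\ell_0$. There are only $O(P\Lambda\ell_0^{1/2})$ loads in total. For $d>P^3\ell_0$ we therefore obtain $|\langle w,\sigma^s\rangle|=O(P^{-1/2}\Lambda d^{3/2})=o(\varphi(d))$.

For $d<\ell_0$, all points other than lock points contribute $O(d+K^{-3}\Lambda d^{3/2})=o(\varphi(d))$. The lock points on the two sides of a joint have opposite signs. If $d\le D\log n$, the window meets the lock points of at most one joint. By (2) with $L=8D$, their contribution has modulus at most

$$4(216D)^{-1/2}N_0d^{3/2}+O(d)\le\big((2/3)^{1/2}+o(1)\big)\varphi(d),$$

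because $\theta(d)\ge(1-o(1))\theta(D)$. If $D\log n<d<\ell_0$, cancellation bounds their contribution by $O(N_0D)=o(\varphi(d))$. Hence $g_s\in C_\kappa$, which proves (a).

*Step III: part (b).* Let $g\in C_{\kappa+\gamma}$ and $u:=g-f_0$. For $d=G/2$ we have $d^2>\varphi_{\kappa+\gamma}(d)$, so neither sign vector of $g$ contains $G$ consecutive ones. Consequently,

$$\text{each gate contains an index with }u\le G\text{ and an index with }u\ge-G.\tag{5}$$

The two outermost gates show that $g\le2n^2$ between them. Together with one inner gate and convexity, they give $g\ge-3n^3$ at all indices outside the gates. So neutral points and fixed loads have nonzero residuals with the intended signs.

Consider a locked joint $t$, and suppose that $g(i)>Y_i$ at all of its lock points. For $w=w_{15D,t-1/2}$ we would get

$$\langle w,\operatorname{sign}(g(\mathbf x)-\mathbf Y)\rangle=20N_0D+O(GD)=(60+o(1))\theta(D)D^{3/2}.$$

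This exceeds $\varphi_{\kappa+\gamma}(15D)$, since $15^{3/2}<59$. Thus some lock point $i$ of this joint satisfies $u(i)\le1-\operatorname{dist}(i)$. By symmetry let $i<t$.

On the segment left of $t$, the function $u$ is convex. We interpolate between $i$ and an index with $u\le G$ in the gate at the far end. On the middle half of this segment we obtain

$$u\le G-(D-1)/5\le-P^{15}.\tag{6}$$

The function $v(y):=u(y)+(t-y)^+$ is convex on the union of both segments, and $v(i)\le1$. The gate just right of $t$ contains an index with $v\ge-G$. Extrapolation gives $u\ge-G-(G+1)B/D$ on the middle half of the right segment. There we also have $u\le G$ by (5), so that

$$|u|\le P^9.\tag{7}$$

Every segment borders on a locked joint, hence satisfies exactly one of (6) and (7). Call it low or high accordingly. The two segments at a locked joint are of opposite kinds, so this defines an admissible $s$.

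By (6) and (7), both $\operatorname{sign}(\mathbf Y-g(\mathbf x))$ and $-\operatorname{sign}(g(\mathbf x)-\mathbf Y)$ agree with $\sigma^s$ outside the gate and lock points. Now (4) yields $V(s)\le1+O(\gamma/\Lambda+K^{-3})$. □

### 3.2. Many comparisons on one scale

For a function $F$ with Lipschitz derivative,

$$\langle w_{d,t},F''\rangle=\Delta_dF(t):=F(t-d)-2F(t)+F(t+d).$$

We need a function for which the test is tight at one scale and on a whole interval of locations.

Let $\tau:=1/48$, and let $c$ be close to $1/3$. Let $\chi$ be the uniform probability density on $\{t:\tau\le|t|\le2c-\tau\}$. Define $W$ on $[0,4]$ by $W(0)=W'(0)=0$ and

$$W''(t)=\frac{\chi(t)-\chi(t-2)+\chi(t-4)}{1-c},$$

and put $W:=0$ elsewhere. Then $0\le W\le1$ and $W(4-t)=W(t)$. For $|t|\le\tau$,

$$W(t)=0,\qquad W(1+t)=\frac12+\frac{t}{2(1-c)},\qquad W(2+t)=1.\tag{8}$$

**Lemma 2.** *Let $F=\sum_i\lambda_iW(\cdot-4i)$ with $\lambda_i\in[0,1]$. If $c$ is sufficiently close to $1/3$, then $|\Delta_dF|\le0.98\,d^{3/2}$ for $d\le2c$, and $|\Delta_dF|\le\min\{(d-c)/(1-c),2\}$ for $d\ge2c$.*

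*Proof.* The bound $2$ is clear, and it settles the case $d\ge2-c$. Both $F''$ and $-F''$ are bounded above by translates of $\sum_i\chi(\cdot-4i)/(1-c)$. So it suffices to bound the integral of $w_{d,t}$ against this sum.

If $d\le2c$, only one summand matters, and (2) applies with $L=4(c-\tau)$. For $c=1/3$ the resulting ratio to $d^{3/2}$ is at most $(17/32)(3/2)^{3/2}<0.977$. Continuity in $c$ gives the first claim.

Now let $2c\le d<2-c$. If $w_{d,t}$ meets two summands, the sum of its two integrals is at most $2d-4+4c\le d-c$. Otherwise consider the even function $t\mapsto\langle w_{d,t},\chi\rangle$, which equals $d-c$ at zero. Its derivative is $\int_t^{t+d}\chi-\int_{t-d}^t\chi$. For $0\le t\le2c$ the first integral is at most $1/2$, and the second is at least $\int_{t-2c}^t\chi=1/2$. For $t>2c$ the first integral vanishes. So the maximum is attained at zero. □

We now add spikes. Let $Z$ be the continuously differentiable function supported by $[-2,2]$ with $Z''=-1$ for $|t|<1$ and $Z''=1$ for $1<|t|<2$. Then $0\le Z\le Z(0)=1$. Put

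$$\delta:=1/(384K),\qquad h:=\delta^{3/2}/1000\asymp K^{-3/2}.$$

Split $A$ into groups $A_0,\dots,A_k$ of four consecutive elements. Within each group, assign to the elements $a$ the four different sign pairs $(\pi_a,\pi'_a)$.

Let $M$ be a positive integer, and let spins $s_{z,l}$ be given for odd $z\in(0,4M)$ and $0\le l\le k$. For even $z\in(0,4M)$, some of the equations $s_{z-1,l}=s_{z+1,l}$ are declared *required*. For $a\in A_l$ set

$$y_{z,a}:=\begin{cases}\pi_a\big(4+\pi'_a(-1)^{(z-1)/2}s_{z,l}\big)&\text{if $z$ is odd},\\ -4\pi_a&\text{if $z$ is even, $\pi_a=(-1)^{z/2}$, and $s_{z-1,l}=s_{z+1,l}$ is required},\\ 0&\text{otherwise}.\end{cases}$$

Define

$$F:=\sum_{i=0}^{M-1}W(\cdot-4i)+E,\qquad E(t):=h\sum_{z=1}^{4M-1}\sum_{a\in A}y_{z,a}Z\Big(\frac{t-z-8\delta a}{\delta}\Big).\tag{9}$$

The spikes in $E$ have disjoint supports.

**Lemma 3.** *If all required equations hold, then*

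$$|\Delta_dF|\le\begin{cases}0.99\,d^{3/2}&\text{if }d\le2c,\\ \min\{(d-c)/(1-c)+16h,\ 2+20h\}&\text{if }d\ge2c.\end{cases}\tag{10}$$

*Otherwise $|\Delta_1F(t)|=1+18h$ for some multiple $t\in(0,4M)$ of $\delta$.*

*Proof.* Consider a required equation at $(z,l)$ and an $a\in A_l$ with $\pi_a=(-1)^{z/2}$. Since $8\delta a\le\tau$, it follows from (8) that

$$|\Delta_1F(z+8\delta a)|=1+h\big(16+\pi'_a(-1)^{z/2}(s_{z+1,l}-s_{z-1,l})\big).$$

Both values of $\pi_a'$ are available, which proves the second assertion.

In any case, $|\Delta_dE|\le5h\min\{(d/\delta)^2,4\}\le0.01\,d^{3/2}$. Together with Lemma 2 this gives the first line of (10) and the bound $2+20h$. The latter suffices for $d\ge1.9$.

It remains to show that $|\Delta_dE(t)|\le16h$ for $2c\le d\le1.9$ if all required equations hold. If $E$ vanishes at one of the points $t-d,t,t+d$, then $|\Delta_dE(t)|\le15h$.

Otherwise these points are at distance less than $2\delta$ from centres $z_i+8\delta a_i$, $i=1,2,3$, of nonzero spikes. The second difference of the centres is a multiple of $8\delta=1/(48K)$ and has modulus less than $8\delta$, so it vanishes. As $|a_1-2a_2+a_3|<2K$, both $(z_i)$ and $(a_i)$ are arithmetic progressions. Hence $a_1=a_2=a_3$, and $z_1,z_2,z_3$ are consecutive integers.

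If $z_2$ were odd, one of the outer spikes would be zero. So $z_2$ is even, and the corresponding equation is required. The moduli of the two outer coefficients then add up to $8$, and that of the middle one is $4$. This gives the bound $16h$. □

### 3.3. Combining the scales

**Cells and labels.** An *$r$-cell* is an interval $(i\ell_r,(i+1)\ell_r]\subset(0,P\ell_0]$ with integer $i$. The $0$-cells are the first $P$ sites. For $r\ge1$, an $r$-cell consists of $\rho$ cells of level $r-1$, its *children*.

Put $d_r:=\ell_r/2$, so that $\delta d_r=q\ell_{r-1}$. After dilating (9) by $d_r$, the odd integers become the midpoints of the $r$-cells, and each spike is supported by $4q$ children. For $1\le r\le R$ we partition each $r$-cell into *slots* $0,\dots,k$, in the same way for all cells. Slot $l$ is a run of consecutive children containing the four spikes with odd $z$ and $a\in A_l$.

A site is *$r$-free* if it lies in slot $0$ at each of the levels $1,\dots,r$. All sites are $0$-free. A site gets the *label* $(r,l)$ if it is $(r-1)$-free and lies in slot $l\ge1$ at level $r$. The $R$-free sites get one additional label. We identify the $m$ variables with $m$ of the $Rk$ labels $(r,l)$, and spin $1$ with "true".

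The $r$-free sites of an $r$-cell share a label, which no other site of that cell has. The $(r-1)$-free sites in a slot of level $r$ are called its *carriers*. They too share a label. Moreover:

$$\text{the sites with a given label in an $r$-cell are divided equally among at least $q$ of its children.}\tag{11}$$

Here $1\le r\le R$, and the label is assumed to occur in the cell. Indeed, a label $(r',l)$ with $r'<r$ occurs equally often in all children. Any other label occurs exactly on the carriers of one slot.

We link neighbouring sites if they have the same label. At level $r$, we require the equation $s_{z-1,l}=s_{z+1,l}$ if the carriers of the two corresponding slots have the same label.

**Target functions.** For $1\le r\le R+1$ put

$$H_r:=\frac{\varphi(d_r)}{1+17h},\qquad c_r:=1-\frac{H_r}{d_r\varphi'(d_r)} .$$

By (1), $c_r=1/3+o(1)$. For $r\le R$ let $F_r:=H_rF(\cdot/d_r)$, with $F$ from (9), $c=c_r$ and $M=P\ell_0/(4d_r)$. This function depends on one spin for each slot of level $r$.

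By deleting or adding duplicates we may assume that there are exactly $16m^4=P\ell_0/(4d_{R+1})$ clauses, numbered from zero. Let $\lambda_i$ be one third of the number of false literals in clause $i$. With $c=c_{R+1}$ set

$$F_{R+1}(t):=H_{R+1}\sum_i\lambda_iW(t/d_{R+1}-4i).$$

This function depends on one spin for each variable.

We call level $r\le R$ *violated* if one of its required equations fails. Level $R+1$ is violated if some clause fails, in which case $\lambda_i=4/3$. By Lemma 3 and (8), a violated level $r$ has a window with

$$|\langle w_{d_r,j},F_r''\rangle|\ge(1+18h)H_r\ge(1+h/2)\varphi(d_r).\tag{12}$$

If level $r$ is not violated, then

$$|\langle w_{d,j},F_r''\rangle|\le(1-h/3)\varphi(d)\qquad\text{for }\ell_0\le d\le P^3\ell_0 .\tag{13}$$

To verify (13), note that (10) applies to the undilated function, for $r=R+1$ by Lemma 2. For $d\le2c_rd_r$ we use the monotonicity of $\theta$. For larger $d$ we use the tangent of the convex function $\varphi$ at $d_r$:

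$$\varphi(d)\ge H_r\Big(\frac{d/d_r-c_r}{1-c_r}+17h\Big).$$

If $d\le1.9d_r$, this leaves a margin $hH_r\ge h\varphi(d)/3$. If $d>1.9d_r$, then $\varphi(d)\ge2.3H_r$, and the bound $2+20h$ suffices.

Whatever the spins are,

$$|F_r|=O(\Lambda\ell_r^{3/2}),\qquad|F_r''|=O\big(\Lambda(\delta d_r)^{-1/2}\big)=O(K^{-3}\Lambda\ell_{r-1}^{-1/2}).\tag{14}$$

**Masses.** Let $Q$ be an $(r-1)$-cell. If $r\le R$, then $\int_QF_r''$ is an affine function of the spin of the slot containing $Q$. We divide this quantity equally among the $(r-1)$-free sites of $Q$, and each site substitutes its own spin.

If $r=R+1$, the integral is a constant plus at most four multiples of spins of variables. The constant is divided equally among the $R$-free sites of $Q$. Each other term is divided equally among the sites of $Q$ labelled with its variable, and again each site substitutes its own spin.

This defines measures $\mu_r^s$ for all $s\in\{-1,1\}^P$. Their sum $\mu^s:=\sum_{r=1}^{R+1}\mu_r^s$ has the form considered in Section 3.1. By (11) and (14), every $r'$-cell $Q'$ with $r'\le r-1$ satisfies

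$$|\mu_r^s|(Q')=O\big(K^{-3}\Lambda\ell_{r-1}^{1/2}q^{-(r-1-r')}\big).\tag{15}$$

Since $\rho^{1/2}/q\le1/2$, summing (15) over $r$ with $r'=0$ yields (3).

We say that $s$ *determines* $F_r$, $r\le R$, if it is constant on the carriers of each slot of level $r$. It determines $F_{R+1}$ if it is constant on the sites of each variable. In these cases $\mu_r^s$ and $F_r''$ give the same mass to every $(r-1)$-cell.

**Lemma 4.** *Let $w=w_{d,j}$ and $d\ge\ell_0$. If $d\le K^2\ell_0$, then $\langle w,\mu^s\rangle=O(K^{-2}\Lambda d^{3/2})$. Otherwise let $r\le R+1$ be maximal with $d>K^2\ell_{r-1}$. If $s$ determines $F_1,\dots,F_r$, then*

$$\langle w,\mu^s\rangle=\langle w,F_r''\rangle+O(K^{-2}\Lambda d^{3/2}).$$

*Proof.* In the first case put $r:=0$. Consider a level $i$ and write $\ell:=\ell_{i-1}$.

Let $i>r$, so that $d\le K^2\ell$. If $d\ge\ell$, then $w$ meets $O(d/\ell)$ cells of level $i-1$, and (15) gives

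$$\langle w,|\mu_i^s|\rangle=O\big(K^{-3}(d/\ell)^{1/2}\Lambda d^{3/2}\big)=O(K^{-2}\Lambda d^{3/2}).$$

If $d<\ell$, choose $r'$ with $\ell_{r'}\le d<\ell_{r'+1}$. Then $w$ meets $O(d/\ell_{r'})$ cells of level $r'$. With $\omega:=\log q/\log\rho\ge3/4$ we have

$$(d/\ell_{r'})\,q^{-(i-1-r')}=(d/\ell_{r'})^{1-\omega}(d/\ell)^\omega\le(\rho/q)(d/\ell)^{3/4}.$$

Hence $\langle w,|\mu_i^s|\rangle=O(K^{-2}(d/\ell)^{1/4}\Lambda d^{3/2})$. These bounds sum over $i>r$ to $O(K^{-2}\Lambda d^{3/2})$.

Now let $i\le r$. The measure $\mu_i^s-F_i''$ has mass zero and total variation $O(K^{-3}\Lambda\ell^{1/2})$ on each $(i-1)$-cell. The function $w$ varies by at most $\ell$ on such a cell. Thus

$$\langle w,\mu_i^s-F_i''\rangle=O\big(K^{-3}(\ell/d)^{1/2}\Lambda d^{3/2}\big),$$

and these terms sum geometrically as well. Finally, by (14),

$$\sum_{i<r}|\langle w,F_i''\rangle|=O(\Lambda\ell_{r-1}^{3/2})=O(K^{-3}\Lambda d^{3/2}).\qquad\square$$

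*Proof of Proposition 1.* We apply Lemma 1 with these links and masses. The masses are needed only up to an error $O(1)$, so the construction takes polynomial time. Let $(i_0,z_0):=(i_\nu,z_\nu)$ for a site $\nu$ labelled with the first variable. Note that $P^{24}/3\ge n^{5/6}$, $P^9\le n^{1/3}/2$ and $P^{15}\ge n^{1/2}$.

Given a satisfying assignment, give each site the spin of its label, using $1$ for labels which are not variables. This $s$ is admissible, determines all $F_r$ and violates no level. By (13) and Lemma 4,

$$V(s)\le1-h/3+O(K^{-2})\le1-K^{-2}.$$

So part (a) follows from Lemma 1(a).

Conversely, let $g\in C_{\kappa+\gamma}$, and take $s$ from Lemma 1(b), so that $V(s)\le1+o(h)$. By (12) and Lemma 4, level $r$ is not violated if $s$ determines $F_1,\dots,F_r$.

We prove by induction on $r\le R$ that $s$ determines $F_1,\dots,F_r$, and that two $r$-free sites have equal spins whenever they have the same label and lie in equal or neighbouring $r$-cells. For $r=0$ this is admissibility. Suppose that it holds for $r-1$. A slot of level $r$ is a run of children whose $(r-1)$-free sites share a label. Hence $s$ determines $F_r$, and all required equations of level $r$ hold. The equations for slot $0$ complete the induction step.

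For slots $l\ge1$, all equations are required. Thus $s$ is constant on the sites labelled $(r,l)$. Consequently $s$ determines $F_{R+1}$ too, and the corresponding assignment satisfies every clause. This proves part (b). □

### 3.4. The lower bounds

Let $\Psi$ be an instance of 3-SAT with variables $v_2,\dots,v_m$. Add the literal $v_1$ to each clause and apply Proposition 1. Then $C_\kappa$ is nonempty, because one may set $v_1$ true. At the point $i_0$,

$$\begin{aligned}\Psi\text{ satisfiable}&\ \Longrightarrow\ L_\kappa\le z_0-n^{5/6},\quad U_\kappa\ge z_0,\\ \Psi\text{ unsatisfiable}&\ \Longrightarrow\ z_0-n^{1/3}/2\le L_{\kappa+\gamma}\le U_{\kappa+\gamma}\le z_0+n^{1/3}/2 .\end{aligned}\tag{16}$$

If we add $\neg v_1$ instead, the two cases give $U_\kappa\ge z_0$ and $U_{\kappa+\gamma}\le z_0-n^{1/2}$, respectively. If we merely repeat a literal in each clause, they give $C_\kappa\ne\emptyset$ and $C_{\kappa+\gamma}=\emptyset$.

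*Proof of Theorem 1.* Let $m$ be large and $K:=m^2$. Then $R=1$, $n$ is polynomial in $m$, and $\gamma\ge m^{-4}$. The reduction does not know $\kappa(n,\alpha)$, which we circumvent as in [13].

For each multiple $\kappa'\in[-1,\bar\kappa]$ of $m^{-4}$, construct the appropriate data with $\kappa'$ in place of $\kappa$ and call an oracle for the task in question. Its answer is *positive* if it reports, respectively, a nonempty set, a wide band, a value of $L$ below $z_0-n^{2/5}$, or a value of $U$ above $z_0-n^{2/5}$. Let $\kappa^*(\Psi)$ be the largest $\kappa'$ with a positive answer, or $-\infty$ if there is none.

If $\Psi$ is satisfiable, every $\kappa'\le\kappa(n,\alpha)$ gives a positive answer. If not, no $\kappa'\ge\kappa(n,\alpha)-\gamma$ does. Since $n$ depends only on $m$, the value $\kappa^*$ is strictly larger for every satisfiable instance than for every unsatisfiable one.

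Now fix the variables one at a time by adding the clause $v_i$ or the clause $\neg v_i$, always keeping an instance with the larger value of $\kappa^*$. This preserves satisfiability. Checking the final assignment decides $\Psi$. □

*Proof of Theorem 2.* Choose a rational $\lambda\in(0,1)$ with

$$3/(4-2\zeta)<1-\lambda<\beta'/\beta,$$

and let $K:=\lceil m^\lambda\rceil$. Then $k=m^{\lambda-o(1)}$, whence

$$\log n=m^{1-\lambda+o(1)}\quad\text{and}\quad\gamma=m^{(1-4\lambda)/2+o(1)}.$$

The choice of $\lambda$ ensures that $(1-4\lambda)/2>\zeta(1-\lambda)$. Hence $\gamma/(\log n)^\zeta\to\infty$.

We use (16) with $\kappa=-1$. For large $m$, the band produced by the assumed algorithm lies between the exact bands for $-1$ and $-1+\gamma$. Its width at $i_0$ therefore decides $\Psi$. The total running time is $\exp(m^{\beta(1-\lambda)+o(1)})$. □

## 4. Approximate computation of the exact band

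In this section we prove Theorem 3. Now $\gamma:=\eta\Lambda$, and the notation of Section 3 is discarded. We assemble convex functions from pieces and retain only one piece among those which the test can hardly distinguish. Some care is needed because residuals may vanish, so that each sign vector is bounded from one side only.

### 4.1. Reduction to finitely many lines

Fix an index $i_0$. Let $g\in C_\kappa$ with $g(x_{i_0})=z\in\mathbb R$. Following [4, Section 3.1], let $\tilde g$ be the lower convex hull of $(x_{i_0},z)$ and all data points with $g(x_i)\le Y_i$. It equals $\infty$ outside an interval $I$ whose endpoints are design points. We have $\tilde g\ge g$ and $\tilde g(x_{i_0})=z$. Neither sign vector increases when $g$ is replaced with $\tilde g$, so $\tilde g\in C_\kappa$.

If $g(x_{i_0})=\pm\infty$, the same construction yields members of $C_\kappa$ through $(x_{i_0},z)$ for all sufficiently large $\pm z$. Hence only finite values $z$ matter.

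The numbers $Y_i$ and the values at $x_{i_0}$ of the lines through two data points split $\mathbb R$ into $O(n^2)$ points and open intervals. Let $z$ vary in one such interval, keeping the set of data points that defines $\tilde g$ fixed. Then the sign vectors of $\tilde g$ and the property $\tilde g(x_{i_0})=z$ do not change.

It therefore suffices to examine one $z$ from each part. We need a procedure which accepts $z$ if it is attained at $x_{i_0}$ by a member of $C_\kappa$, and only if it is attained by a member of $C_{\kappa+\gamma}$. The infimum and supremum of the accepted parts then have slack $\gamma$.

Fix $z$ and one of the $O(n^2)$ intervals $I\ni x_{i_0}$. The *candidate lines* are the constant $z$ and the nonvertical lines through two of the points $(x_i,Y_i)$ and $(x_{i_0},z)$.

A *fragment* on an index interval $J$ assigns a candidate line $g_i$ to each $i\in J$ with $x_i\in I$. We demand that $g_{i_0}(x_{i_0})=z$ if $i_0\in J$. For consecutive lines we demand that

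$$g_{i+1}-g_i\ \text{ is nondecreasing, nonpositive at $x_i$ and nonnegative at $x_{i+1}$.}$$

The two sign vectors of a fragment are formed from the values $g_i(x_i)$, with the value $\infty$ for $x_i\notin I$. Each $\tilde g$ gives a fragment on $\{1,\dots,n\}$. Conversely, the values of such a fragment belong to a convex function, namely $\max_ig_i$ on $I$ and $\infty$ elsewhere.

### 4.2. Two auxiliary results

Let $\epsilon\le1/16$ be a power of two, and let $S$ range over the powers of two in $[1,n]$. A window with $S\le d<2S$ is a *grid window* if $d$ and $j$ are multiples of $h_S:=\max(1,\epsilon S)$. A window lies *inside* $J$ if it vanishes on $\{1,\dots,n\}\setminus J$.

For each $d$ fix a rational threshold between $\varphi_{\kappa+\gamma/3}(d)$ and $\varphi_{\kappa+\gamma/2}(d)$. A sign vector $\sigma$ on $J$ *passes* if $\langle w,\sigma\rangle$ is at most the threshold for all grid windows inside $J$.

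**Lemma 5.** *If $\sigma$ passes on $J$, then for a constant $C_1$,*

$$\sum_{i\in J'}\sigma_i\le C_1\Lambda(\#J')^{1/2}\quad\text{for all intervals }J'\subset J.\tag{17}$$

*If moreover $J=\{1,\dots,n\}$, then $T_o(\sigma)\le\kappa+\gamma/2+O(\epsilon\Lambda)$.*

*Proof.* The functions $\psi_{d,j}:=w_{d,j}/d$ satisfy

$$\psi_{2d,j}=\psi_{d,j}+(\psi_{d,j-d}+\psi_{d,j+d})/2.$$

Thus a sum of $\psi_{d,j}$ over consecutive multiples $j$ of $d$ equals a sum of the same kind for $2d$, plus at most four functions $\psi_{d,j}$ with coefficients in $[0,1]$.

Starting with $d=1$, we can therefore write the indicator of $J'$ as a nonnegative combination of normalized grid windows inside $J'$, with at most four for each power of two $d\le\#J'$. Each contributes at most $O(\Lambda d^{1/2})$. This proves (17).

Integration over level sets gives a consequence of (17) which we use repeatedly. If $v\ge0$ is piecewise linear with $O(1)$ pieces and is supported by an interval of length $O(S)$, then

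$$\langle v,\sigma\rangle\le O(\Lambda S^{1/2}\max v).\tag{18}$$

Now take any window with $S\le d<2S$ and $h:=h_S>1$. Choose multiples $j'\in[1,n]$ and $d'$ of $h$ with $|j'-j|<h$ and $d-2h<d'\le d-h$. Then $w_{d',j'}$ is a grid window, and $0\le w_{d,j}-w_{d',j'}\le3h$. The second assertion follows from (18), because the derivative of $\varphi_{\kappa+\gamma/2}$ is $O(\Lambda d^{1/2})$. □

Next we summarize a sign vector near one end of its interval. Fix $S$, and put $h:=h_S$ and $u:=\epsilon\Lambda S^{3/2}$. Consider sequences $(\sigma_i)_{i\ge0}$ in $\{-1,0,1\}$ satisfying (17). Let $\mathcal W$ be the set of all $w_{d,j}$ such that $S\le d<2S$, $|j|<d$, and $d,j$ are multiples of $h$. We call $w\in\mathcal W$ *relevant* for $\sigma$ if

$$\langle w,\sigma\rangle\ge-24C_1\Lambda S^{3/2}.$$

**Lemma 6.** *From $\sigma_0,\dots,\sigma_{4S-1}$ one can compute in polynomial time a code with at most $\exp(O(\epsilon^{-2/3}\log^2(1/\epsilon)))$ possible values and the following property. If $\sigma$ and $\sigma'$ have the same code and $w\in\mathcal W$ is relevant for $\sigma'$, then*

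$$|\langle w,\sigma'\rangle-\langle w,\sigma\rangle|=O(u\log(1/\epsilon)).$$

*Proof.* Sequences without a relevant window get one special code. Otherwise let $w^*$ be a relevant window with the largest right endpoint $b=j+d$, so that $b<4S$. Put $F(y):=\sum_{i\ge0}(y-i)^+\sigma_i$. Then $F=0$ on $(-\infty,0]$, and

$$\langle w_{d,j},\sigma\rangle=F(j-d)-2F(j)+F(j+d).$$

For a multiple $y\in(0,b]$ of $h$, let $t$ be the largest power of two dividing $y$. Define $c(y):=\langle w_{t,y},\sigma\rangle$ if $y+t\le b$, and $c(y):=F(y)$ otherwise. These are essentially the Faber–Schauder coefficients of $F$. The code consists of $b$ and the numbers $c(y)/u$, rounded towards zero.

If $y+t\le b$, then $F(y)=(F(y-t)+F(y+t)-c(y))/2$, where $y\pm t$ are multiples of $2t$. There are $O(\log(1/\epsilon))$ values of $t$. By downward induction on $t$, the code determines $F$ at all multiples of $h$ up to $b$ with error $O(u\log(1/\epsilon))$. This gives the asserted inequality.

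It remains to count the codes. Suppose that $v$ is piecewise linear with $O(1)$ pieces and that $0\le v\le w^*$ on $[0,\infty)$. Applying (18) to $w^*-v$ yields

$$\langle v,\sigma\rangle\ge-O(\Lambda S^{3/2}).\tag{19}$$

The function $w^*$ is concave on $[0,b]$, and $w^*(0)\ge\epsilon S$. So (19) applies to $v=(\epsilon/4)(y-\cdot)^+$ for $y\le b$. Together with (18), this shows that all $c(y)/u$ are $O(\epsilon^{-2})$.

We claim that for each $t$, only $O(\epsilon^{-2/3})$ of the rounded coefficients are nonzero. This is clear for $t\ge\epsilon^{2/3}S$. For smaller $t$, put $M:=\lceil\epsilon^{-1/3}\rceil$, and let $\mathcal Y$ be the set of multiples of $t$ in $[(M+1)t,\,b-(M+1)t]$. This omits only $O(M)$ multiples of $t$ in $(0,b]$.

The function $v:=\sum_{y\in\mathcal Y}w_{t,y}$ is a trapezoid of height at most $t$, and $w^*\ge Mt$ on its support. Applying (19) to $Mv$ gives

$$\sum_{y\in\mathcal Y}\langle w_{t,y},\sigma\rangle\ge-O(\epsilon^{1/3}\Lambda S^{3/2}).$$

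By (18) with $t$ in place of $S$, the positive terms of this sum add up to $O((S/t)\Lambda t^{3/2})=O(\epsilon^{1/3}\Lambda S^{3/2})$. Hence the moduli of all terms add up to $O(\epsilon^{-2/3}u)$, and the claim follows.

A code thus has $O(\epsilon^{-2/3}\log(1/\epsilon))$ nonzero entries among $O(1/\epsilon)$ positions, each with $O(\epsilon^{-2})$ possible values. There are $O(1/\epsilon)$ possibilities for $b$. □

### 4.3. The algorithm

A *block* of level $l$ is a nonempty set $(a2^l,(a+1)2^l]\cap\{1,\dots,n\}$ with integer $a$. Its *ends* are $a2^l$ and $(a+1)2^l$. A fragment passes if both of its sign vectors do. The *signature* of a passing fragment on a block consists of its first and last line, if any, and of the following information for each sign vector $\sigma$:

- the exact values of $\sum_i\sigma_i$ and $\sum_ii\sigma_i$;
- for each end and each $S$, the code of Lemma 6, where the signs are indexed by their distance from that end and missing entries are zero.

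**Initialisation.** For each block of level $0$, list all passing fragments.

**Induction step.** For a block of level $l\ge1$, form all concatenations of listed fragments on its halves. Among those which are passing fragments, list one for each signature that occurs.

We accept $z$ if, for some $I$, the list for $\{1,\dots,n\}$ is nonempty.

*Proof of Theorem 3, step I: correctness.* Choose $\epsilon$ maximal subject to $\epsilon\log^2(1/\epsilon)\le c_1\eta$, where $c_1$ is a sufficiently small constant. By Lemma 5, every accepted $z$ is attained by a member of $C_{\kappa+\gamma}$.

Conversely, start with the fragment of some $\tilde g\in C_\kappa$. For $l=0,1,2,\dots$, replace the restriction of the current fragment to each block of level $l$ with a listed fragment of the same signature. The result is again a fragment. We must show that the restrictions pass, so that the replacements exist.

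Suppose that this holds for all levels below $l$, and consider either sign vector $\sigma$. After each earlier stage, (17) holds on $\{1,\dots,n\}$ with constant $3C_1$. Indeed, an interval consists of at most two partial blocks, to which Lemma 5 applies, and a union of full blocks, on which the sum has its original value.

Let $w=w_{d,j}$, $S\le d<2S$, be a grid window inside a block of level $l$. If $w$ lies inside one half of this block, its constraint holds because that half carries a listed fragment. Otherwise $w$ meets at least two blocks at every earlier level $l'$, and each block that it meets has an end in $(j-d,j+d)$. We follow the positive part of $\langle w,\sigma\rangle$ through these levels.

*Levels with $2^{l'}\le h_S$.* Here $w$ is affine on every block, so $\langle w,\sigma\rangle$ does not change.

*Levels with $h_S<2^{l'}\le4S$.* There are at most three blocks on which $w$ is not affine. Seen from a suitable end of such a block, $w$ belongs to $\mathcal W$. The indices on the two sides of the block contribute in total at most

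$$2\cdot2S\cdot3C_1\Lambda(4S)^{1/2}=24C_1\Lambda S^{3/2}.$$

So if $w$ is irrelevant for the new signs on one of these blocks, then $\langle w,\sigma\rangle<0$ after the replacement. Otherwise Lemma 6 applies to each of them. In both cases the positive part grows by at most $O(u\log(1/\epsilon))$. There are $O(\log(1/\epsilon))$ such levels.

*Levels with $2^{l'}>4S$.* At all these levels $w$ meets exactly two blocks, always with the same common end. The two codes for $S$ at this end depend only on the adjacent $4S$ signs on either side, so they never change. The preceding argument therefore applies once to all these levels together.

Altogether, before the replacement at level $l$,

$$\langle w,\sigma\rangle\le\varphi_\kappa(d)+O\big(\epsilon\log^2(1/\epsilon)\Lambda d^{3/2}\big)\le\varphi_{\kappa+\gamma/3}(d).$$

Hence the restrictions pass, and $z$ is accepted.

*Step II: running time.* There are $O(\log n)$ values of $S$. By Lemma 6, the number of signatures for a block is at most $n^{O(\epsilon^{-2/3}\log^2(1/\epsilon))}$. The total number of operations, over all $i_0$, $z$ and $I$, is polynomial in this bound. Since $\epsilon\asymp\eta/\log^2(e/\eta)$, the theorem follows. □
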